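\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ve}{\boldsymbol}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\Sg}{Sg}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title[An elementary proof of the sparsity bounds]
{An Elementary Proof of the Sparsity Bounds for Linear Diophantine Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the bounds of Aliev, De Loera, Oertel
and O'Neill on the number of non-zero entries in a sparsest solution of
$A{\ve y}={\ve b}$, ${\ve y}\in\Z^t_{\ge0}$. In place of the Bombieri--Vaaler
form of Siegel's Lemma, we use one induction over the facets of a polytope and
the pigeonhole principle. The constants are unchanged.
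\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Let $X=\{{\ve x}_1,\ldots,{\ve x}_t\}\subset\Z^d$, and let $A$ be the
$d\times t$ matrix having these vectors as its columns. This note is about how
few non-zero entries are needed in a solution of the system
\begin{equation}\label{eq:system}
A{\ve y}={\ve b},\qquad {\ve y}\in\Z^t_{\ge0}.
\end{equation}

We first fix notation, following \cite{ADOO}. Logarithms are to base two,
$|{\ve x}|$ is the Euclidean norm, and $\|X\|_\infty$ is the largest absolute
value of an entry of $A$. The vectors ${\ve b}$ for which \eqref{eq:system} is
solvable form the \emph{semigroup} $\Sg(X)$. For such a ${\ve b}$, let
$\mathsf m_0({\ve b})$ be the least number of non-zero entries in a solution,
and put
\[
\mathsf M_0(X)=\max\{\mathsf m_0({\ve b}):{\ve b}\in\Sg(X)\}.
\]
Let $r=r(X)$ be the rank of $A$. The integer points in the real row space of
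$A$ form a lattice $\Lambda(X)\subset\Z^t$ of rank $r$, whose determinant is
denoted by $H(X)$. Thus
\begin{equation}\label{eq:height}
H(X)^2=\det(BB^T)
\end{equation}
whenever the rows of the $r\times t$ matrix $B$ are a basis of $\Lambda(X)$.

By counting subset sums, Eisenbrand and Shmonin \cite{ES} proved that
$\mathsf M_0(X)\le 2d\log(4d\|X\|_\infty)$. Aliev, De Loera, Oertel and O'Neill
\cite{ADOO} sharpened this to Theorem~\ref{t:main} below, and their bounds were
extended to optimal solutions of integer programs in \cite{ADEOW}. Both papers
rely on the version of Siegel's Lemma due to Bombieri and Vaaler \cite{BV}.
Elementary counting arguments give bounds of a similar shape with worse
constants; see \cite{BJK} and \cite[Section~3]{BBJMS}.

The Bombieri--Vaaler theorem rests in turn on Minkowski's geometry of numbers
and on Vaaler's inequality \cite{Vaaler}, which says that an $m$-dimensional
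central section of $[-1,1]^n$ has volume at least $2^m$. Vaaler proved this
through the theory of peakedness of log-concave densities. Akopyan, Hubard and
Karasev \cite{AHK} gave a proof based on the Borsuk--Ulam theorem and Crofton's
formula. The most elementary earlier proof we know is that of Karasev
\cite{Karasev}, who adapted a sphere-packing argument of Rogers \cite{Rogers}.
It divides the section into simplices indexed by flags of faces, contracts each
simplex to an orthoscheme one vertex at a time, and then contracts that
orthoscheme to an orthoscheme of the cube.

\subsection{Our contribution}

We prove the main theorem of \cite{ADOO} without quoting any of these results.

\begin{thm}[Aliev, De Loera, Oertel and O'Neill]\label{t:main}
For every non-empty finite set $X\subset\Z^d\setminus\{{\ve 0}\}$,
\begin{enumerate}[(i)]
\item $\mathsf M_0(X)\le r(X)+\lfloor\log H(X)\rfloor$, and
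\item $\mathsf M_0(X)\le\lfloor 2d\log(2\sqrt d\,\|X\|_\infty)\rfloor$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{s:proof} and needs only linear algebra, calculus
and the basic properties of polytopes. Like the known proof, it comes down to
the volume of a section of a cube. It is simpler in three places.

\begin{enumerate}
\item
The main point is to consider \emph{all affine} sections of cubes, and to
estimate the average of a Gaussian over them. A facet of such a section is
again a section of a cube, so the estimate can be proved by induction, and the
inductive step is a single integration (Lemma~\ref{l:slice}). This yields
Vaaler's inequality with no flags, orthoschemes or contractions, and with no
log-concavity or topology.

\item
One application of the pigeonhole principle in $\R^n/\Z^n$ turns the volume
into a determinant (Lemma~\ref{l:det}). We need neither Minkowski's theorems
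nor the formula for the determinant of the lattice of integer kernel vectors.

\item
We enlarge the support of a solution to a set of full rank before estimating
it. The Cauchy--Binet formula then takes the place of the Hermite normal form
argument used in \cite{ADOO} to show that $H$ is monotone.
\end{enumerate}

Several ingredients are borrowed. The idea of coning a polytope from its point
nearest to the origin is due to Rogers \cite{Rogers}, and its application to
cube sections is due to Karasev \cite{Karasev}; unrolling our induction would
produce their subdivision. Comparison with a Gaussian is already present in
\cite{Vaaler}, and Zwierzy\'nski \cite{Zw} integrates Gaussians over the cones
of Rogers's orthoschemes to bound surface area. The pigeonhole principle for
volumes is Blichfeldt's \cite{Blichfeldt}. The exchange step that opens the
proof of Theorem~\ref{t:main} comes from \cite{ES,ADOO}, and the passage from a
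determinant bound to (ii) is essentially that of \cite{ADOO}. The part that we
have not found in the literature is the inductive formulation in
Lemma~\ref{l:slice}, together with its proof.

The same argument recovers the extension to integer optimization obtained in
\cite{ADEOW}.

\begin{cor}\label{c:opt}
Let $X$ be as in Theorem~\ref{t:main} and let ${\ve c}\in\R^t$. If
${\ve c}^T{\ve y}$ attains a minimum over the solutions of \eqref{eq:system},
then it does so at a solution whose number of non-zero entries satisfies both
bounds of Theorem~\ref{t:main}.
\end{cor}

\section{Sparsity bounds through induction over facets}\label{s:proof}

The columns used by a sparsest solution have distinct subset sums. We show that
this property forces a large Gram determinant, and then deduce both parts of
Theorem~\ref{t:main}.

\subsection{Slices of a cube}

By a \emph{slice} we mean a non-empty intersection of a cube $[-1,1]^n$,
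$n\ge0$, with an affine subspace of $\R^n$. For a polytope $F$, the symbol
$\avg_{{\ve x}\in F}$ stands for the average over $F$ with respect to Lebesgue
measure on its affine hull. If $F$ is a point, this is the value at that point.
Put
\[
G(\tau)=\int_0^\tau e^{-\pi u^2}\,du,
\]
so that $0<G(\tau)<1/2$ for $\tau>0$.

\begin{lemma}\label{l:slice}
For every $m$-dimensional slice $F$ and every $\tau>0$,
\[
\avg_{{\ve x}\in F}e^{-\pi\tau^2|{\ve x}|^2}
\le\left(\frac{G(\tau)}{\tau}\right)^{m}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:slice}]
We use induction on $m$. For $m=0$ the left side is at most $1$, so let
$m\ge1$.

Within its affine hull, $F$ is defined by the inequalities $\pm x_i\le1$. Each
facet $E$ of $F$ therefore has the form $F\cap\{x_i=1\}$ or $F\cap\{x_i=-1\}$.
Deleting the $i$th coordinate maps $E$ isometrically onto an
$(m-1)$-dimensional slice and lowers the squared norm of each point by $1$.
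Since $e^{-\pi u^2}=G'(u)$, the induction hypothesis gives
\begin{equation}\label{eq:facet}
\avg_{{\ve y}\in E}e^{-\pi u^2|{\ve y}|^2}
\le G'(u)\left(\frac{G(u)}{u}\right)^{m-1}\qquad\text{for all }u>0.
\end{equation}

Let ${\ve p}$ be the point of $F$ nearest to the origin. By convexity, every
${\ve y}\in F$ satisfies ${\ve p}\cdot({\ve y}-{\ve p})\ge0$. In particular
${\ve p}\cdot{\ve y}\ge0$, and so
\begin{equation}\label{eq:nearest}
|(1-s){\ve p}+s{\ve y}|^2\ge s^2|{\ve y}|^2\qquad\text{for }0\le s\le1.
\end{equation}

The pyramids with apex ${\ve p}$ over the facets not containing ${\ve p}$ cover
$F$ and overlap only in sets of measure zero. Hence it is enough to bound the
average over one such pyramid $P$, with base $E$. The parametrization
$(s,{\ve y})\mapsto(1-s){\ve p}+s{\ve y}$ of $P$ by $[0,1]\times E$ has
Jacobian proportional to $s^{m-1}$. Using \eqref{eq:nearest}, and then
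\eqref{eq:facet} with $u=s\tau$, we obtain
\begin{align*}
\avg_{{\ve x}\in P}e^{-\pi\tau^2|{\ve x}|^2}
&\le\int_0^1 ms^{m-1}\avg_{{\ve y}\in E}e^{-\pi s^2\tau^2|{\ve y}|^2}\,ds\\
&\le\frac1{\tau^{m-1}}\int_0^1 m\,G(s\tau)^{m-1}G'(s\tau)\,ds
=\left(\frac{G(\tau)}{\tau}\right)^{m}.\qedhere
\end{align*}
\end{proof}

\subsection{Sum-distinct columns and determinants}

Call a matrix $C$ with $n$ columns \emph{sum-distinct} if $C{\ve y}\ne{\ve 0}$
for every non-zero ${\ve y}\in\{-1,0,1\}^n$. Equivalently, the $2^n$ subset
sums of its columns are all different.

\begin{lemma}\label{l:det}
If $C\in\Z^{r\times n}$ has rank $r\ge1$ and is sum-distinct, then
\[
\det(CC^T)\ge4^{n-r}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:det}]
The determinant is a positive integer, so we may assume that $m=n-r\ge1$. The
slice $F=\ker C\cap[-1,1]^n$ has dimension $m$, and Lemma~\ref{l:slice} gives
\[
\int_{\tau F}e^{-\pi|{\ve x}|^2}\,d{\ve x}
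=\tau^m\vol_m(F)\avg_{{\ve x}\in F}e^{-\pi\tau^2|{\ve x}|^2}
\le2^{-m}\vol_m(F).
\]
As $\tau\to\infty$, the sets $\tau F$ increase to $\ker C$, so the left side
tends to $1$. This proves Vaaler's inequality
\begin{equation}\label{eq:volume}
\vol_m(F)\ge2^m.
\end{equation}

Next let $R=C^T(CC^T)^{-1}$. Then $CR$ is the identity matrix, the columns of
$R$ are orthogonal to $\ker C$, and $R^TR=(CC^T)^{-1}$. Consequently the set
\[
K=\{{\ve z}+R{\ve w}:\ {\ve z}\in\ker C\cap(-1,1)^n,\ {\ve w}\in[0,1)^r\}
\]
is an orthogonal product, and its volume is
\begin{equation}\label{eq:product}
\vol_n(K)=\frac{\vol_m(F)}{\sqrt{\det(CC^T)}}.
\end{equation}

Suppose that two points ${\ve z}+R{\ve w}$ and ${\ve z}'+R{\ve w}'$ of $K$ have
difference ${\ve y}\in\Z^n$. Then ${\ve w}-{\ve w}'=C{\ve y}$ is an integer
vector in $(-1,1)^r$, so it is zero. Hence ${\ve y}={\ve z}-{\ve z}'$ is an
integer vector in $\ker C\cap(-2,2)^n$, and it is zero because $C$ is
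sum-distinct. Thus $K$ maps injectively to $\R^n/\Z^n$, which implies
$\vol_n(K)\le1$. Together with \eqref{eq:volume} and \eqref{eq:product}, this
gives $\sqrt{\det(CC^T)}\ge2^m$.
\end{proof}

The two bounds now come from two choices of the matrix $C$. For
$J\subset\{1,\ldots,t\}$, we write $A_J$ for the submatrix of $A$ formed by the
columns indexed by $J$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix ${\ve b}\in\Sg(X)$, and let ${\ve\lambda}$ be a solution of
\eqref{eq:system} whose support $I$ has size $\mathsf m_0({\ve b})$. We claim
that $A_I$ is sum-distinct. Otherwise, take a non-zero
${\ve y}\in\{-1,0,1\}^t$ supported in $I$ with $A{\ve y}={\ve 0}$. Among the
indices $j$ with $y_j\ne0$, choose one with $\lambda_j$ least, and choose the
sign of ${\ve y}$ so that $y_j=1$. Then ${\ve\lambda}-\lambda_j{\ve y}$ is a
solution of \eqref{eq:system} supported in $I\setminus\{j\}$, a contradiction.

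Appending a column that lies outside the span of the previous ones keeps a
matrix sum-distinct. We can therefore enlarge $I$ to a set $J$ such that $A_J$
is sum-distinct and has rank $r$. Put $n=|J|$. Since
$\mathsf m_0({\ve b})\le n$ and $n$ is an integer, it remains to prove the two
bounds for $n$, without the floors.

Let $B\in\Z^{r\times t}$ be any matrix with the same real row space as $A$.
Then $\ker B=\ker A$, and hence $\ker B_J=\ker A_J$. So $B_J$ is also
sum-distinct of rank $r$, and Lemma~\ref{l:det} gives
\begin{equation}\label{eq:key}
4^{n-r}\le\det(B_JB_J^T).
\end{equation}

For (i), let the rows of $B$ be a basis of $\Lambda(X)$. By the Cauchy--Binet
formula, $\det(BB^T)$ is the sum of the squares of the $r\times r$ minors of
$B$, and $\det(B_JB_J^T)$ is part of that sum. By \eqref{eq:height} and
\eqref{eq:key} we get $4^{n-r}\le H(X)^2$, that is, $n\le r+\log H(X)$.

For (ii), let $B$ consist of $r$ linearly independent rows of $A$. Each row of
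$B_J$ has squared norm at most $n\|X\|_\infty^2$. From \eqref{eq:key},
Hadamard's inequality and $n/r\le2^{n/r}$, we get
\[
4^{n-r}\le\bigl(n\|X\|_\infty^2\bigr)^r
\le2^n\bigl(r\|X\|_\infty^2\bigr)^r.
\]
Thus $2^n\le(4r\|X\|_\infty^2)^r$. As $r\le d$ and $\|X\|_\infty\ge1$, it
follows that
\[
n\le2r\log(2\sqrt r\,\|X\|_\infty)\le2d\log(2\sqrt d\,\|X\|_\infty).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:opt}]
Repeat the preceding proof with an optimal solution ${\ve\lambda}$ of smallest
support. For ${\ve y}$ as in its first paragraph, both ${\ve\lambda}+{\ve y}$
and ${\ve\lambda}-{\ve y}$ solve \eqref{eq:system}, so ${\ve c}^T{\ve y}=0$.
Hence ${\ve\lambda}-\lambda_j{\ve y}$ is again optimal, and the rest of the
argument is unchanged.
\end{proof}

We close by noting how sharp the two lemmas are. Lemma~\ref{l:slice} holds with
equality for $F=[-1,1]^m$. In Lemma~\ref{l:det} the base $4$ cannot be
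increased, since the row $C=(1,2,\ldots,2^{n-1})$ is sum-distinct and has
$CC^T=(4^n-1)/3$.

\end{document}
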